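# Escaping Saddles and Separating Sources on the Random Generalized Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The landing method of Vary, Ablin, Gao and Absil minimizes a function subject to $X^\top BX=I_p$ using only samples of $B$ and matrix products. Its known guarantee reaches a critical point and assumes that the iterates never leave a neighborhood of the constraint. We prove that the unchanged iteration finds second-order critical points of every smooth objective, without that assumption and, up to logarithms, at the rate known for first-order points. No noise is added: for nondegenerate data, sampling the constraint already excites every direction. A polynomial rate persists when the noise has infinite variance. It follows that landing solves the generalized eigenvalue problem and canonical correlation analysis globally.

For independent component analysis with the log cosh contrast, we locate the boundary of global recovery. Gaussian scale mixtures with tail index above three are separated from any nearly feasible start, with polynomially many samples and $O(np)$ memory, provided the scale of the contrast is below a dimension-free bound. For tail index between two and three, spurious local minimizers exist in high dimension at every scale.

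## 1 Introduction

The generalized eigenvalue problem (GEVP), canonical correlation analysis (CCA) and independent component analysis (ICA) all ask for $p$ uncorrelated linear features of a random vector. They are instances of

$$\min_{X\in \mathrm{St}_B(p,n)} f(X)=\mathbb E f_\xi(X),\qquad \mathrm{St}_B(p,n)=\{X\in\mathbb R^{n\times p}:X^\top BX=I_p\},\tag{1}$$

with $B=\mathbb EB_\zeta\succ0$. For the case where $B$ is seen only through samples, Vary et al. (2024) proposed the *landing* iteration

$$\begin{gathered}X^{k+1}=X^k-\eta\,\Lambda_{\xi,\zeta,\zeta'}(X^k),\\ \Lambda_{\xi,\zeta,\zeta'}(X)=2\,\mathrm{skew}\big(\nabla f_\xi(X)X^\top B_\zeta\big)B_{\zeta'}X+2\omega B_{\zeta'}X\big(X^\top B_\zeta X-I_p\big).\end{gathered}\tag{2}$$

Here $\omega>0$, and $\xi,\zeta,\zeta'$ are drawn independently at every step. With single-sample estimates, the method needs $O(np)$ memory.

Their Theorem 2.9 gives an $\epsilon$-critical point in $\tilde O(\epsilon^{-4})$ steps. This leaves open whether the method solves any of the three problems. First, the theorem assumes that the iterates stay in a safe region with probability one. For Gaussian data this fails, because the update is a nonconstant polynomial in the samples. Second, a critical point can be useless: in the GEVP, any $p$ eigenvectors form one. Third, even a local minimizer of the ICA objective need not separate the sources.

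We address all three issues for iteration (2) as it stands.

- In Section 2 we prove that stochastic landing on a general constraint stays in the safe region with any prescribed probability and finds an $\epsilon$-second-order critical point (Theorem 2.6). It takes $\tilde O(\epsilon^{-4})$ steps under finite variance, and polynomially many under any moment of order $q>1$. The noise must excite every direction.
- In Section 3 we show that, on the generalized Stiefel manifold, sampling $B$ supplies this excitation for every objective (Theorem 3.3). Global optimality for the GEVP and CCA follows.
- In Section 4 we show that the ICA objective has no spurious local minimizers when the tail index exceeds three and the contrast is suitably scaled (Theorem 4.3). Landing then recovers the sources in polynomial time (Theorem 4.4). The threshold three is sharp (Theorem 4.5).

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. Derivatives are measured in operator norm. The entrywise product is $\circ$, the smallest eigenvalue of $B$ is $\beta_n$, and $\mathrm{sym}$ and $\mathrm{skew}$ are the symmetric and skew-symmetric parts. The symbol $\tilde O$ hides logarithms.

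### 1.1 Prior work on landing and saddle points

**Infeasible methods.** Landing originates with Ablin and Peyré (2022) and was extended to general constraints by Schechtman et al. (2023). For a known constraint, a step-size safeguard keeps the iterates safe; see Zeng et al. (2026). Such a safeguard needs the constraint value, which is unavailable in (1). The analysis of sketched landing by Goyens et al. (2026) retains the safe-region assumption. Bollapragada and Kumar (2026) obtain second-order guarantees under expectation constraints by solving a sequence of augmented Lagrangian subproblems.

**Escaping saddles.** Ge et al. (2015) and C. Jin et al. (2021) add isotropic noise to stochastic gradient descent. Daneshmand et al. (2018) and Fang et al. (2019) assume a form of excitation instead. Hsieh et al. (2023) prove asymptotic avoidance on a known manifold. Our Lemma 2.5 adapts the coupling and localization ideas of C. Jin et al. to a field that is not a gradient and to heavy-tailed noise. Our merit function is Fletcher's augmented Lagrangian, as in Vary et al. (2024).

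### 1.2 Existing guarantees for the GEVP and ICA

**The GEVP and CCA.** Bhatia et al. (2018) and Gao et al. (2019) give globally convergent streaming methods for one vector. Their rates are faster than the one we derive from a general theorem.

**ICA.** Local stability of the log cosh contrast is classical (Hyvärinen, 1999). Palmer et al. (2010) study uniqueness of separating optima under strong super-Gaussianity, and Wei (2014) exhibits spurious one-unit solutions for bimodal sources. The belief that matching the sign of the kurtosis suffices is known as the one-bit-matching conjecture; see Ma et al. (2006).

For the quartic objective $\sum_{ij}Q_{ij}^4$ on the orthogonal group, Boumal (2024) and D. Jin (2026) proved that all local maximizers are signed permutations. We use the rank-two rotations of D. Jin.

**Comparison.** To our knowledge, no published result gives global recovery for the simultaneous log cosh problem in arbitrary dimension. We combine a Fourier estimate of curvature with a weighted average over all the rotations. Our polynomial bounds are not optimized, and moment-based estimators need fewer samples when enough moments exist (Auddy and Yuan, 2023).

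## 2 Second-Order Landing on General Stochastic Constraints

Consider minimizing $f(x)$ over $x\in\mathbb R^d$ subject to $h(x)=0$. The *safe region* is $\mathcal S=\{x:\|h(x)\|\le 1/2\}$; other radii follow by rescaling $h$. Let $\mathrm T_x=\ker \mathrm Dh(x)$. We study

$$x^{k+1}=x^k-\eta\big[\Lambda(x^k)+\tilde E(x^k,\Xi^k)\big],\qquad \Lambda=\mathcal P\nabla f+\omega\,\mathrm Dh^*h,\tag{3}$$

where $\mathcal P(x)$ is a linear map and the $\Xi^k$ are i.i.d. Define

$$\lambda=(\mathrm Dh^*)^\dagger\nabla f,\qquad \mathrm{grad}f=\nabla f-\mathrm Dh^*\lambda,\qquad \mathsf H=\nabla^2f-\sum_i\lambda_i\nabla^2h_i,$$

and the residual $\mathcal R=\|\mathrm{grad}f\|+\|h\|$. On $\mathrm T_x$, the form $\mathsf H(x)$ is the Riemannian Hessian of $f$ on the level set of $h$ through $x$.

Fix $L\ge2$ and $q\in(1,2]$.

**Assumption 2.1 (Regularity).** We have $1/L\le\omega\le L$. Within distance $1/L$ of $\mathcal S$:

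1. $f,h$ are $C^3$ and $\mathcal P$ is $C^2$, with values and derivatives up to these orders bounded by $L$.
2. $\mathrm Dh$ is onto, with singular values at least $1/L$.
3. $\mathcal P(x)$ is symmetric, vanishes on $\mathrm T_x^\perp$, and satisfies $\mathcal P(x)\succeq I/L$ on $\mathrm T_x$.

**Assumption 2.2 (Noise).** For $x,y\in\mathcal S$,

$$\mathbb E\tilde E(x,\Xi)=0,\qquad \|\tilde E(x,\Xi)\|_{L^q}\le L,\qquad \|\tilde E(x,\Xi)-\tilde E(y,\Xi)\|_{L^q}\le L\|x-y\|.$$

If $\mathcal R(x)\le1/L$, then also

$$\mathbb E|\langle v,\tilde E(x,\Xi)\rangle|\ge\|v\|/L\quad\text{for all }v.\tag{4}$$

**Definition 2.3.** A point $x$ is *$\epsilon$-second-order critical* if $\mathcal R(x)\le\epsilon$ and $\mathsf H(x)\succeq-\sqrt\epsilon\, I$ on $\mathrm T_x$.

In Sections 2 and 3 and their proofs, $C,C_0,C_1,C_2$ denote positive quantities bounded by a power of $L$ whose exponent depends only on $q$. The value of $C$ may change between occurrences.

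Let $\sigma$ be the first time the iterates leave $\mathcal S$. Set $\mathcal R_k=\mathcal R(x^k)$ for $k<\sigma$, and $\mathcal R_k=0$ afterwards.

### 2.1 Staying in the safe region

**Lemma 2.4 (Exit probability and total residual).** Under Assumptions 2.1 and 2.2, if $\|h(x^0)\|\le1/4$, then

$$\mathbb P(\sigma\le K)\le CK\eta^q,\qquad \sum_{k<K}\mathbb E\mathcal R_k^2\le \frac{C(1+K\eta^q)}{\eta}.$$

The proof is in Appendix A.1.

### 2.2 Leaving saddle points

The next lemma shows that a visit to a saddle forces a large residual soon afterwards.

**Lemma 2.5 (Residual after a saddle).** Under the same assumptions, there are $C_1,C_2$ with the following property. For $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$, put

$$T=\left\lceil\frac{4L\log(1/\eta)}{\eta\sqrt\epsilon}\right\rceil,\qquad \tau=\eta T,\qquad \rho=\frac1{C_1\tau}.$$

Suppose that $\eta^{q-1}\tau^3\le1/C_2$, that $\mathcal R(x^0)\le\rho$, and that $\mathsf H(x^0)$ has an eigenvalue below $-\sqrt\epsilon$ on $\mathrm T_{x^0}$. Then

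$$\sum_{k<T}\mathbb E\mathcal R_k^2\ge \frac{T}{C\tau^4}.$$

The proof is in Appendix A.2. Since Lemma 2.4 bounds the total residual, such visits must be rare.

**Theorem 2.6 (Second-order convergence).** Let Assumptions 2.1 and 2.2 hold, with $\|h(x^0)\|\le1/4$, $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$. Draw $\hat k$ uniformly and independently from $\{0,\dots,K-1\}$. With probability at least

$$1-C\left(K\eta^q+\frac{\log^4(1/\eta)}{K\eta\,\epsilon^2}\right),\tag{5}$$

all of $x^0,\dots,x^K$ lie in $\mathcal S$, and $x^{\hat k}$ is $\epsilon$-second-order critical.

The proof is in Appendix A.3. Taking $\eta=(\delta/(2CK))^{1/q}$ gives failure probability at most $\delta$ with

$$K=\tilde O\big(C\,\delta^{-(q+1)/(q-1)}\,\epsilon^{-2q/(q-1)}\big).$$

For $q=2$, the dependence on accuracy is $\tilde O(\epsilon^{-4})$.

## 3 Second-Order Landing on the Generalized Stiefel Manifold

Iteration (2) is the case of (3) with

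$$h(X)=X^\top BX-I_p,\qquad \mathcal P(X)[Z]=2\,\mathrm{skew}(ZX^\top B)BX,$$

where $h$ takes values in the symmetric matrices.

**Assumption 3.1 (Data).** There are $L_0,\mu>0$ and $q\in(1,2]$ such that the following hold. On the set $\|X\|_2\le2/\sqrt{\beta_n}$, the function $f$ is $C^3$ with value and derivatives bounded by $L_0$, and $X\mapsto\nabla f_\xi(X)$ is bounded by $L_0$ and $L_0$-Lipschitz in $L^q$. The symmetric matrices $B_\zeta$ satisfy $\|B_\zeta\|_{L^q}\le L_0$ and

$$\mathbb E|\langle S,B_\zeta-B\rangle|\ge\mu\|S\|\quad\text{for all symmetric }S.\tag{6}$$

For $B_\zeta=xx^\top$, compactness shows that (6) holds for some $\mu>0$ unless a nonzero quadratic form in $x$ is almost surely constant. In particular, it holds when $x$ has a density. By Jensen's inequality, a batch of $N$ samples satisfies it with $\mu/N$. Some randomness is necessary, since a deterministic iteration started at a saddle stays there.

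### 3.1 General objectives

**Proposition 3.2 (Sampling the constraint excites every direction).** Assumption 3.1 implies Assumptions 2.1 and 2.2, including (4), with $L$ polynomial in $n,L_0,1/\beta_n,1/\mu,\omega,1/\omega$.

The proof, in Appendix B.1, uses the interaction between the two independent samples of $B$. The objective may be deterministic. Together with Theorem 2.6, this gives our main algorithmic result.

**Theorem 3.3.** Under Assumption 3.1, start (2) at any $X^0$ with $\|h(X^0)\|\le1/4$. With probability at least (5), the first $K$ steps stay in the safe region and $X^{\hat k}$ is an $\epsilon$-second-order critical point of (1).

### 3.2 The GEVP and CCA

**Corollary 3.4 (Global optimality).** Let $f(X)=-\frac12\mathrm{Tr}(X^\top AX)$ with $A$ symmetric. On the event of Theorem 3.3, $X^{\hat k}$ is within $C\epsilon$ of a feasible point $\bar X$ satisfying

$$f(\bar X)\le\min_{\mathrm{St}_B(p,n)}f+C\sqrt\epsilon.$$

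No eigenvalue gap is needed; see Appendix B.2. CCA between vectors $x_1,x_2$ is the GEVP in which $B$ holds the diagonal blocks of their joint covariance and $A$ holds the off-diagonal blocks. One can take $B_\zeta=xx^\top$ with $x=(x_1,\pm x_2)$ and an independent uniform sign. This satisfies (6) when $(x_1,x_2)$ has a density.

## 4 Global Recovery in Independent Component Analysis

We observe $x=Ms$, where $M$ is invertible and the sources $s_j$ are independent with unit variance. Thus $B=MM^\top$. For a scale $a>0$, let

$$G(y)=a^{-2}\log\cosh(ay),\qquad f(X)=\sum_{i=1}^p\mathbb E\,G(x^\top Xe_i).$$

Vary et al. (2024) use $a=1$. In terms of $W=X^\top M$, with rows $w_i$, problem (1) becomes

$$\min_{WW^\top=I_p}F(W)=\sum_{i=1}^p\phi(w_i),\qquad \phi(w)=\mathbb E\,G(\langle w,s\rangle).\tag{7}$$

We call $W$ *separating* if its rows are signed coordinate vectors in distinct positions.

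The sources are *Gaussian scale mixtures*: $s_j=\sqrt{V_j}Z_j$, where $Z_j$ is standard normal and $V_j\ge0$ is independent of $Z_j$, nonconstant, and of mean one. Their laws may differ, and come from a finite family that does not depend on $n$. A source has *tail index* $\nu>2$ if $\mathbb P(V>v)\sim cv^{-\nu/2}$ for some $c>0$. The normalized Student $t_\nu$ law is an example.

For a source with characteristic function $\chi$, define for $t>0$

$$d(t)=1+\frac{\chi'(t)}{t\chi(t)},\qquad \alpha(t)=\frac{t\,d'(t)}{d(t)}.$$

The function $d$ would vanish for a Gaussian source, and $\alpha$ is its local growth exponent.

**Lemma 4.1.** We have $0<d<1$ and $\alpha>0$. As $t\to0$, $\alpha(t)\to2$ if $\mathbb Es^4<\infty$, and $\alpha(t)\to\min(\nu-2,2)$ if the tail index is $\nu$.

The proof is in Appendix C.1.

### 4.1 Tail index above three

**Assumption 4.2 (Scale of the contrast).** For each source law there are $A\in(1,2]$ and $b>0$ with

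$$\alpha(t)\ge A-bt\quad(t>0),\qquad ab\le\tfrac34\sqrt{A^2-1}.$$

Since $\alpha>0$, the first inequality holds for some $A,b$ whenever $\liminf_{t\to0}\alpha(t)>1$. Thus, for sources with a finite fourth moment or with tail index above three, the assumption holds for all $a$ below a bound independent of $n$. The following examples are verified in Appendix C.1.

| Source | $A$ | $b$ | Sufficient scale |
|---|---|---|---|
| Student $t_5$ | $3/2$ | $1/\sqrt3$ | $a\le1.45$ |
| Laplace | $2$ | $1/\sqrt2$ | $a\le1.83$ |
| Bernoulli–Gaussian, nonzero with probability $\theta<1$ | $2$ | $1/\sqrt\theta$ | $a\le1.29\sqrt\theta$ |

**Theorem 4.3 (No spurious minimizers).** Under Assumption 4.2, for all $1\le p\le n$, every critical point of (7) with positive semidefinite Riemannian Hessian is separating.

More precisely, there is $c>0$, depending only on $a$ and the source laws, with the following property. If $0<\delta\le c/n^2$, the Riemannian gradient at $W$ has norm at most $\delta^3$, and the Riemannian Hessian is at least $-\delta^3I$, then $W$ is within $\sqrt{2p\delta}$ of a separating matrix.

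The proof is in Appendix C.2.

**Theorem 4.4 (Landing separates the sources).** Let Assumption 4.2 hold, fix $\omega>0$, and let $\epsilon,\delta\in(0,1)$. There are a step-size $\eta$ and

$$K\le\mathrm{poly}\big(n,\|B\|_2,\|B^{-1}\|_2,1/\epsilon,1/\delta\big)$$

with the following property. Run (2) with three fresh samples of $x$ per step, from any $X^0$ with $\|h(X^0)\|\le1/4$. Then $(X^{\hat k})^\top M$ is within $\epsilon$ of a separating matrix with probability at least $1-\delta$. The coefficients of the polynomial depend only on $a$, $\omega$ and the source laws.

The proof is in Appendix C.3. The theorem covers tail indices in $(3,4]$, for which $B_\zeta$ has infinite variance.

### 4.2 Tail index below three

The obstruction applies to every contrast of the form

$$G(y)=\int_0^\infty\frac{1-\cos ty}{t^2}\,g(t)\,dt,\tag{8}$$

where $g$ is continuous, positive on $(0,\infty)$, and bounded by a decaying exponential. The log cosh contrast has

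$$g(t)=\frac{t}{a^2\sinh(\pi t/2a)},\qquad \int_0^\infty g=1.$$

The class also contains $1-e^{-y^2/2}$, with $g\propto t^2e^{-t^2/2}$, and the Student contrast $\log(1+y^2/c^2)$, with $g=2te^{-ct}$.

**Theorem 4.5 (Spurious minimizers).** Let the sources be identically distributed with $\limsup_{t\to0}\alpha(t)<1$, as happens for tail index $2<\nu<3$. Let $G$ have the form (8). For every sufficiently large prime $r$ and all $n\ge p\ge(r^2-1)/2$, problem (7) has a local minimizer with positive definite Hessian at which $(r^2-1)/2$ outputs each mix $r$ sources with weights $\pm r^{-1/2}$.

The proof is in Appendix C.4. It also shows that, for every $a$, spurious minimizers occur for some sources with bounded $V$. A restriction on the scale is therefore necessary in Theorem 4.3, even for light tails.

## 5 Conclusion

Sampling the generalized Stiefel constraint provides the perturbations needed to leave saddle points. The original landing iteration therefore finds second-order critical points with no assumption on its trajectory, and solves the GEVP and CCA globally. For ICA with Gaussian scale mixtures, a fixed log cosh contrast can be free of spurious minimizers in all dimensions when the tail index exceeds three, and cannot when it is below three. We have not settled tail index exactly three, sources outside this class, or the best dependence on $n$.

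## Appendix A. Proofs for Section 2

Write $\tilde E_k=\tilde E(x^k,\Xi^k)$. We use the von Bahr–Esseen inequality for martingale differences $Z_k$ in a Euclidean space:

$$\mathbb E\Big\|\sum_kZ_k\Big\|^q\le4\sum_k\mathbb E\|Z_k\|^q,\qquad 1<q\le2.\tag{9}$$

It follows by induction from $\|x+y\|^q\le\|x\|^q+q\|x\|^{q-2}\langle x,y\rangle+4\|y\|^q$.

### A.1 Proof of Lemma 2.4

Let $\mathcal N=\frac12\|h\|^2$ and $\mathcal L=f-\langle h,\lambda\rangle+\beta\|h\|^2$. Then

$$\nabla\mathcal L=\mathrm{grad}f-\mathrm D\lambda^*h+2\beta\,\mathrm Dh^*h,\qquad \Lambda=\mathcal P\,\mathrm{grad}f+\omega\,\mathrm Dh^*h.$$

On $\mathcal S$ we have $\|\Lambda\|\le C\mathcal R$ and $\langle\nabla\mathcal N,\Lambda\rangle=\omega\|\mathrm Dh^*h\|^2\ge0$. Choosing $\beta$ as a sufficiently large power of $L$ gives

$$\langle\nabla\mathcal L,\Lambda\rangle\ge\frac{\|\mathrm{grad}f\|^2}{L}-C\mathcal R\|h\|+\frac{2\beta}{L^3}\|h\|^2\ge\frac{\mathcal R^2}{C}.$$

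Outside $\mathcal S$, redefine $\mathcal N$ to be $1/8$ and $\mathcal L$ to be minus a sufficiently large power of $L$. Both functions $\Phi\in\{\mathcal N,\mathcal L\}$ then satisfy, with the original gradients,

$$\Phi(y)\le\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+C\|y-x\|^q\qquad(x\in\mathcal S,\ y\in\mathbb R^d).\tag{10}$$

For $\|y-x\|\le1/L$ this follows from Taylor's theorem, because the redefinition only lowers $\Phi(y)$. For larger steps it follows from the bounds on $\Phi$ and $\nabla\Phi(x)$.

Sum (10) for $\mathcal N$ up to time $K\wedge\sigma$. On the event $\sigma\le K$,

$$\frac18-\frac1{32}\le-\eta\sum_{k<K\wedge\sigma}\langle\nabla\mathcal N(x^k),\tilde E_k\rangle+C\eta^q\sum_{k<K\wedge\sigma}\big(1+\|\tilde E_k\|^q\big).$$

The first term has $q$-th absolute moment at most $CK\eta^q$ by (9). The second has mean at most $CK\eta^q$. Markov's inequality proves the first claim.

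For $\mathcal L$, inequality (10) gives

$$\mathbb E\big[\mathcal L(x^{(k+1)\wedge\sigma})-\mathcal L(x^{k\wedge\sigma})\big]\le-\frac{\eta}{C}\,\mathbb E\mathcal R_k^2+C\eta^q.$$

Summing and using $|\mathcal L|\le C$ proves the second claim. ∎

### A.2 Proof of Lemma 2.5

Write $z=x^0$. Note that $\tau\ge1$, so $\eta^{q-1}\le1/C_2$. For large $C_1$, the ball $\mathbb B$ of radius $\rho$ about $z$ lies in $\mathcal S$.

*Step 1: linearization.* Since $\mathcal P\,\mathrm Dh^*=0$,

$$\Lambda(x)=\mathcal P(x)\big[\nabla f(x)-\mathrm Dh(x)^*\lambda(z)\big]+\omega\,\mathrm Dh(x)^*h(x).$$

Differentiating and using $\mathcal R(z)\le\rho$ gives $\|\mathrm D\Lambda(x)-J\|_2\le C\rho$ on $\mathbb B$, where

$$J=\mathcal P(z)\mathsf H(z)+\omega\,\mathrm Dh(z)^*\mathrm Dh(z).$$

On $\mathrm T_z\oplus\mathrm T_z^\perp$, the map $J$ is block upper triangular. Its normal block is symmetric and at least $I/L^3$. Its tangent block is similar, with condition number at most $L$, to the symmetric map $\mathcal P^{1/2}\mathsf H\mathcal P^{1/2}$ on $\mathrm T_z$. The least eigenvalue $-\gamma$ of that map satisfies $\sqrt\epsilon/L\le\gamma\le C$.

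Put $\vartheta=1+\eta\gamma\le2$. Then

$$\|(I-\eta J)^k\|_2\le C\vartheta^k,\qquad \vartheta^T\ge e^{\gamma\tau/2}\ge\eta^{-2}.\tag{11}$$

The first bound is immediate for the diagonal blocks. The off-diagonal block has norm at most $C\eta\sum_{i<k}\vartheta^{k-1-i}(1-\eta/L^3)^i\le C\vartheta^k$. Let $v$ be a unit left eigenvector of $J$ for $-\gamma$.

*Step 2: one step creates a gap.* Run a second trajectory $y^k$ from $z$. It uses an independent sample at step zero and the same samples as $x^k$ afterwards. Write $x^1-y^1=\eta Z$.

By (4) and Jensen's inequality, $\mathbb E|\langle v,Z\rangle|\ge1/L$. Also $\|Z\|_{L^q}\le2L$. For $C_0=(16L^3)^{1/(q-1)}$, the event $\|Z\|>C_0$ thus contributes at most $1/(4L)$ to $\mathbb E|\langle v,Z\rangle|$. Hence

$$\mathcal A=\{|\langle v,Z\rangle|\ge1/(4L),\ \|Z\|\le C_0\}\quad\text{satisfies}\quad \mathbb P(\mathcal A)\ge\frac1{2LC_0}.$$

*Step 3: the gap grows.* Condition on a first step in $\mathcal A$. Let $\sigma'$ be the first time either trajectory leaves $\mathbb B$. For $1\le k<\sigma'$, the difference $u_k=x^k-y^k$ obeys

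$$u_{k+1}=(I-\eta J)u_k+\eta(r_k+n_k).$$

Here $\|r_k\|\le C\rho\|u_k\|$, and $n_k$ is a martingale difference with conditional $q$-th moment at most $L^q\|u_k\|^q$. For $k\ge\sigma'$, continue this recursion with $r_k=n_k=0$.

Let $U=\max_{1\le k\le T}\vartheta^{1-k}\|u_k\|_{L^q}$. By (9) and (11), for $k\le T$,

$$\vartheta^{1-k}\big\|u_k-(I-\eta J)^{k-1}u_1\big\|_{L^q}\le\kappa U,\qquad \kappa=C\big(\rho\tau+(\eta^{q-1}\tau)^{1/q}\big).$$

The constant here does not depend on $C_1$ or $C_2$. If $\kappa\le1/2$, then $U\le CC_0\eta$. We can therefore choose $C_1,C_2$ so that $\kappa U\le\eta/(16L)$.

On the other hand,

$$\vartheta^{1-T}|\langle v,(I-\eta J)^{T-1}u_1\rangle|=|\langle v,u_1\rangle|\ge\frac{\eta}{4L}.$$

By Markov's inequality, with conditional probability at least $1/2$,

$$\|u_T\|\ge\frac{\vartheta^{T-1}\eta}{8L}\ge\frac1{16L\eta}>2\rho.$$

This forces $\sigma'\le T$. Unconditionally, the two trajectories have the same law. So the exit time $\sigma_1$ of $x^k$ from $\mathbb B$ satisfies $\mathbb P(\sigma_1\le T)\ge1/(8LC_0)$.

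*Step 4: leaving the ball requires a large residual.* By (9),

$$\mathbb P\Big(\Big\|\eta\sum_{k<\sigma_1\wedge T}\tilde E_k\Big\|>\frac\rho2\Big)\le16L^2C_1^2\,\eta^{q-1}\tau^3\le\frac1{16LC_0},$$

after enlarging $C_2$. Thus, with probability at least $1/(16LC_0)$,

$$\frac\rho2\le\eta\sum_{k<\sigma_1\wedge T}\|\Lambda(x^k)\|\le C\eta\sum_{k<T}\mathcal R_k.$$

On this event, Cauchy–Schwarz gives $\sum_{k<T}\mathcal R_k^2\ge\rho^2/(C\eta^2T)\ge T/(C\tau^4)$. Taking expectations completes the proof. ∎

### A.3 Proof of Theorem 2.6

Take $T,\tau,\rho$ from Lemma 2.5, so that $\epsilon^{-1/2}\le\tau\le8L\log(1/\eta)/\sqrt\epsilon$. We may assume that (5) is positive. With its constant large enough, this gives $K\eta^q\le1$ and $\tau^4\le K\eta/C_2$. Hence $T\le K$ and $\eta^{q-1}\tau^3\le1/C_2$.

Let $\mathcal A_k$ be the event that $k<\sigma$, $\mathcal R_k\le\rho$, and $\mathsf H(x^k)$ has a tangent eigenvalue below $-\sqrt\epsilon$. The Markov property and Lemma 2.5 give

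$$\mathbb P(\mathcal A_k)\le\frac{C\tau^4}{T}\sum_{i=k}^{k+T-1}\mathbb E\mathcal R_i^2.$$

Sum over $k<K$ and apply Lemma 2.4 with $2K$ steps. This yields $\sum_{k<K}\mathbb P(\mathcal A_k)\le C\tau^4/\eta$.

Since $\min(\epsilon,\rho)^{-2}\le C\tau^4$, Markov's inequality gives the same bound for $\sum_{k<K}\mathbb P(\mathcal R_k>\min(\epsilon,\rho))$. Every iterate before time $\sigma$ that is not $\epsilon$-second-order critical is counted by one of these sums. Divide by $K$ and add $\mathbb P(\sigma\le K)$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.2

In this proof, $C$ and the constants in $O(\cdot)$ are polynomial in the parameters listed in the proposition.

*Regularity.* Where $\|h(X)\|\le3/4$, the singular values of $B^{1/2}X$ lie in $[1/2,2]$. Those of $Y=BX$ are then at least $\sqrt{\beta_n}/2$. Since $\mathrm Dh(X)^*[S]=2YS$, the first two items of Assumption 2.1 hold.

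The identity

$$\langle Z',\mathcal P[Z]\rangle=2\langle\mathrm{skew}(Z'Y^\top),\mathrm{skew}(ZY^\top)\rangle$$

shows that $\mathcal P$ is symmetric and vanishes on $YS$ for symmetric $S$. If $Z$ is tangent, then $Y^\top Z$ is skew-symmetric, so

$$\langle Z,\mathcal P[Z]\rangle=\|ZY^\top\|^2+\|Y^\top Z\|^2\ge\beta_n\|Z\|^2/4.$$

*Moments.* The field (2) is affine in each of the independent variables $\nabla f_\xi(X)$, $B_\zeta$, $B_{\zeta'}$, with coefficients polynomial in $X$. It is therefore unbiased, bounded in $L^q$, and Lipschitz in $L^q$.

*Excitation.* Fix $Z$ with $\|Z\|=1$, and let $\psi=\langle Z,\tilde E(X,\Xi)\rangle$. For symmetric $U,U'$, define

$$\mathfrak b(U,U')=\big\langle Z,\ 2\,\mathrm{skew}(\nabla f(X)X^\top U)U'X+2\omega U'XX^\top UX\big\rangle.$$

Expanding (2) gives

$$\mathfrak b(B_\zeta-B,B_{\zeta'}-B)=\mathbb E[\psi\mid\zeta,\zeta']-\mathbb E[\psi\mid\zeta]-\mathbb E[\psi\mid\zeta'].$$

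Apply (6) to each argument in turn. With $\|\mathfrak b\|_2$ the norm of the bilinear form, we obtain

$$3\,\mathbb E|\psi|\ge\mu^2\|\mathfrak b\|_2.$$

It remains to bound $\|\mathfrak b\|_2$ from below. The symmetric matrix $\lambda(X)$ has a unit eigenvector $u$ with $\|Zu\|\ge p^{-1/2}$. Let $\lambda_u$ be its eigenvalue, and set

$$y=BXu,\qquad U=yy^\top,\qquad U'=\mathrm{sym}\big(Zu\,(Xu)^\top\big).$$

We have $X^\top y=u+O(\mathcal R)$ and $\nabla f=2BX\lambda+\mathrm{grad}f$. Hence $\nabla f\,X^\top U=2\lambda_uyy^\top+O(\mathcal R)$, whose leading term is symmetric. Also $X^\top UX=uu^\top+O(\mathcal R)$. It follows that

$$\mathfrak b(U,U')=2\omega\langle Z,U'Xuu^\top\rangle+O(\mathcal R)=2\omega\|U'\|^2+O(\mathcal R).$$

Finally, $\|U'\|^2\ge\frac12\|Zu\|^2\|Xu\|^2\ge1/C$, and $\|U\|,\|U'\|\le C$. For $L$ a sufficiently large polynomial, $\mathcal R\le1/L$ therefore implies $\|\mathfrak b\|_2\ge1/C$, and (4) follows. ∎

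### B.2 Proof of Corollary 3.4

We first record a fact that holds for any objective. Let $X\in\mathcal S$ be $\epsilon$-second-order critical and put $\bar X=X(X^\top BX)^{-1/2}$. Then $\bar X$ is feasible and $\|X-\bar X\|\le C\epsilon$.

Both $\mathrm{grad}f$ and the compression of $\mathsf H$ to the tangent space are $C$-Lipschitz on $\mathcal S$. Along a feasible curve $c$ we have $(f\circ c)''=\mathsf H[c',c']+\langle\mathrm{grad}f,c''\rangle$. Hence, if $c(0)=\bar X$ and $\|c'(0)\|,\|c''(0)\|\le C$, then

$$|(f\circ c)'(0)|\le C\epsilon,\qquad (f\circ c)''(0)\ge-C\sqrt\epsilon.\tag{12}$$

For the GEVP, put $Y=B^{1/2}\bar X$ and $\tilde A=B^{-1/2}AB^{-1/2}$. Write $\tilde A$ in blocks for the range of $Y$ and its orthogonal complement. Rotating a unit vector $y$ in that range toward a unit vector $y'$ in the complement gives first and second derivatives

$$-y^\top\tilde Ay',\qquad y^\top\tilde Ay-y'^\top\tilde Ay'.$$

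By (12), $\|\tilde A_{12}\|_2\le C\epsilon$ and $\lambda_{\max}(\tilde A_{22})\le\lambda_{\min}(\tilde A_{11})+C\sqrt\epsilon$. By Weyl's inequality, the sum of the $p$ largest eigenvalues of $\tilde A$ is at most $\mathrm{Tr}\,\tilde A_{11}+Cp\sqrt\epsilon$. That sum equals $-2\min f$, and $\mathrm{Tr}\,\tilde A_{11}=-2f(\bar X)$. ∎

## Appendix C. Proofs for Section 4

Constants $c,c'>0$ here depend only on the contrast and the source laws.

### C.1 Proof of Lemma 4.1 and the examples

Put $u=t^2/2$, so that $\chi(t)=\mathbb Ee^{-uV}$. Let $\mathbb E_u$ and $\mathrm{Var}_u$ refer to the law of $V$ tilted by $e^{-uV}$. Then

$$d(t)=1-\mathbb E_uV=\int_0^u\mathrm{Var}_vV\,dv,\qquad \alpha(t)=\frac{2u\,\mathrm{Var}_uV}{\int_0^u\mathrm{Var}_vV\,dv}.$$

This gives $0<d<1$ and $\alpha>0$. As $u\to0$, $\mathrm{Var}_uV\to\mathrm{Var}\,V\in(0,\infty]$. Therefore

$$d(t)\ge ct^2\qquad(0\le t\le1),\tag{13}$$

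and $\alpha(t)\to2$ if $\mathbb EV^2<\infty$.

For tail index $\nu\le4$, use

$$\mathbb E[V^2e^{-uV}]=\int_0^\infty(2v-uv^2)e^{-uv}\,\mathbb P(V>v)\,dv.$$

It gives $\mathrm{Var}_uV\sim cu^{\nu/2-2}$ for $\nu<4$, and $\mathrm{Var}_uV\sim c\log(1/u)$ for $\nu=4$. In both cases $\alpha(t)\to\nu-2$. ∎

The examples are checked as follows.

- **Student $t_5$.** With $y=\sqrt3t$, we have $\chi=(1+y+y^2/3)e^{-y}$ and $\alpha=(6+3y)/(3+3y+y^2)$. The bound $\alpha\ge3/2-y/3$ is equivalent to $2y^3-3y^2-3y+9\ge0$, which holds for $y\ge0$.
- **Laplace.** Here $d=t^2/(2+t^2)$ and $\alpha=2-2t^2/(2+t^2)\ge2-t/\sqrt2$.
- **Bernoulli–Gaussian.** With $y=t^2/(2\theta)$, we have $d=(1-\theta)(1-e^{-y})/\chi$. Since $\chi$ decreases, $\alpha\ge2y/(e^y-1)\ge\max(2-y,0)\ge2-t/\sqrt\theta$.

### C.2 Proof of Theorem 4.3

*Step 1: derivatives.* This step holds for every contrast (8). Extend $d_j$ evenly, with $d_j(0)=0$. Let $g_w(t)=g(t)\prod_j\chi_j(tw_j)$, and define, with integrals over $t>0$,

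$$\Gamma=\int g_w,\qquad D_j=\int d_j(tw_j)\,g_w,\qquad H_j=\int tw_j\,d_j'(tw_j)\,g_w.$$

These are nonnegative, and $D_j=H_j=0$ when $w_j=0$. By (8),

$$\phi(w)=\int\Big(1-\prod_j\chi_j(tw_j)\Big)\frac{g(t)}{t^2}\,dt.$$

Finite second moments allow two differentiations under the integral. Using $\chi_j'(t)=-t(1-d_j(t))\chi_j(t)$, we get

$$\begin{aligned}\partial_j\phi(w)&=(\Gamma-D_j)w_j,\\ \nabla^2\phi(w)[z,z]&=\sum_j(\Gamma-D_j-H_j)z_j^2-\int t^2\Big(\sum_j\big(1-d_j(tw_j)\big)w_jz_j\Big)^2g_w.\end{aligned}\tag{14}$$

For unit $w$, Jensen's inequality gives $g_w(t)\ge g(t)e^{-t^2/2}$. With (13), this shows $D_j\ge cw_j^2$.

*Step 2: a curvature bound.* We claim that for unit $w$ and $m=w_j^2$,

$$(1+m)(D_j+H_j)\ge(2+c)D_j.\tag{15}$$

Assume $m>0$ and drop the index $j$. Let $\psi(t)=d(t\sqrt m)$, $\theta=H/D$ and $\bar t=D^{-1}\int t\psi g_w$. Assumption 4.2 gives

$$\theta\ge A-b\sqrt m\,\bar t.$$

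The characteristic functions decrease on $(0,\infty)$, so

$$-\frac{tg_w'}{g_w}\ge-\frac{tg'}g=\frac{\pi t}{2a}\coth\frac{\pi t}{2a}-1\ge\frac{\pi t}{2a}-1.$$

Integration by parts gives $H+D=-\int t\psi g_w'$. Hence $\bar t\le(2a/\pi)(2+\theta)$. With $\kappa=2ab/\pi<1$, we obtain

$$\theta+\kappa\sqrt m\,(2+\theta)\ge A.$$

Subtract the value of the left side at $\theta=(1-m)/(1+m)$, and multiply by $1+m$:

$$(1+\kappa\sqrt m)\big[(1+m)(1+\theta)-2\big]\ge(A-1)+(A+1)m-\kappa\sqrt m\,(3+m).$$

By Assumption 4.2 and the arithmetic–geometric mean inequality,

$$\kappa\sqrt m\,(3+m)\le\frac6\pi\sqrt{(A^2-1)m}\le\frac3\pi\big[(A-1)+(A+1)m\big].$$

Thus $(1+m)(1+\theta)-2\ge\frac12(1-3/\pi)(A-1)$, which proves (15).

*Step 3: one rotation.* Complete $W$ to an orthogonal matrix $Q$ and put $m_{ij}=Q_{ij}^2$. Let $\Gamma_i,D_{ij},H_{ij}$ be the quantities of Step 1 for row $i\le p$, and zero for $i>p$.

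For a position $(k,l)$, let $v=Qe_l$, $w=Q^\top e_k$ and $\Omega=e_kv^\top-ve_k^\top$. The curve $e^{t\Omega}Q$ has velocity and acceleration

$$\Delta=e_ke_l^\top-vw^\top,\qquad \Omega\Delta=2Q_{kl}\,e_ke_l^\top-e_kw^\top-ve_l^\top-Q_{kl}\Delta.$$

Let $F',F''$ be the derivatives of $F$ at $t=0$ along the first $p$ rows of this curve. Set $\Theta_{kl}=F''+Q_{kl}F'$. Since $\|\Delta\|,\|\Omega\Delta\|\le\sqrt2$, the hypotheses of the theorem give

$$\Theta_{kl}\ge-5\delta^3\quad\text{for all }k,l.\tag{16}$$

By (14), $\nabla F=\mathrm{diag}(\Gamma_i)Q-D\circ Q$. The first term contributes zero to $F'$. It contributes $-\sum_{ij}\Gamma_i\Delta_{ij}^2$ to $F''$, which cancels the $\Gamma$ terms of the Hessian. Dropping the nonpositive integral term in (14), we obtain

$$\Theta_{kl}\le-\sum_{ij}(D_{ij}+H_{ij})\Delta_{ij}^2+\sum_{(i,j)\sim(k,l)}m_{ij}D_{ij}.$$

Here $\sim$ relates distinct positions in a common row or column. We have $\Delta_{kl}=1-m_{kl}$, and $\Delta_{ij}^2=m_{ij}m_{kl}$ when $(i,j)\sim(k,l)$. Therefore

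$$\Theta_{kl}\le-(D_{kl}+H_{kl})(1-m_{kl})^2+\sum_{(i,j)\sim(k,l)}m_{ij}\big[D_{ij}-m_{kl}(D_{ij}+H_{ij})\big].\tag{17}$$

*Step 4: averaging.* Take $\delta\le1/2$. Multiply (17) by

$$\varpi_{kl}=\begin{cases}m_{kl}/(1-m_{kl})^2,&m_{kl}\le1-\delta,\\0,&\text{otherwise},\end{cases}$$

and sum over $(k,l)$. We collect the terms containing $D=D_{ij}$ and $H=H_{ij}$ for one position, writing $m=m_{ij}$. The squared entries at its neighbors sum to $2(1-m)$.

Suppose first that $m\le1-\delta$. The inequality

$$1-\frac{2y}{1+m}\le\frac{(1-y)^2}{1-m^2}$$

is equivalent to $(y-m)^2\ge0$. Together with (15), it bounds the total contribution from the neighbors by

$$mD\sum_{(k,l)\sim(i,j)}\frac{m_{kl}}{1-m^2}=\frac{2mD}{1+m}.$$

The position itself contributes $-m(D+H)$. By (15), the sum is at most $-cmD/2$. For $i\le p$ this is at most $-c'm^2$.

Suppose next that $m>1-\delta$. The neighbors have $\varpi_{kl}\le4m_{kl}$, and $D\le\int g=1$. The contribution is thus at most $8\delta$. There are at most $n$ such positions.

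Since $\sum\varpi_{kl}\le n/\delta^2$, inequality (16) now gives

$$c'\sum_{i\le p,\ m_{ij}\le1-\delta}m_{ij}^2\le13n\delta.$$

A row with no entry $m_{ij}>1-\delta$ would contribute at least $1/n$ to this sum. So for $\delta<c'/(13n^2)$, every row $i\le p$ has such an entry. These entries lie in distinct columns, and each row is within $\sqrt{2\delta}$ of the corresponding signed coordinate vector. This proves the quantitative claim. Letting $\delta\to0$ proves the exact one. ∎

### C.3 Proof of Theorem 4.4

We verify Assumption 3.1 with $q=3/2$.

Integrating $\alpha(t)\ge A-bt$ gives $d(t)=O(t^A)$ as $t\to0$. With $u=t^2/2$,

$$\mathbb E[V(1-e^{-uV})]=1-(1-d(t))\chi(t)\le d(t)+u=O(u^{A/2}).$$

The left side is also at most one. Since $A>1$, its integral against $u^{-3/2}du$ is finite. That integral is a positive multiple of $\mathbb EV^{3/2}$, so $\mathbb E|s_j|^3<\infty$. The functions $G',G'',G'''$ are bounded. All smoothness and moment conditions therefore hold with $L_0$ polynomial in $n,\|B\|_2,\|B^{-1}\|_2$.

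For (6), let $S'=M^\top SM$, so that $\|S'\|\ge\beta_n\|S\|$. Given the $V_j$, the variable $s^\top S's$ is a Gaussian quadratic form of variance $2\sum_{ij}S_{ij}'^2V_iV_j$. Its kurtosis is at most $15$, so its mean distance from any constant is at least a fixed multiple of its standard deviation. Jensen's inequality gives

$$\mathbb E|s^\top S's-\mathrm{Tr}S'|\ge c\Big(\sum_{ij}S_{ij}'^2\big(\mathbb E\sqrt{V_iV_j}\big)^2\Big)^{1/2}\ge c'\beta_n\|S\|.$$

Apply Theorem 3.3 with tolerance $\epsilon'$ and failure probability $\delta$. Let $\bar X$ be the feasible point of Appendix B.2. By (12), the rotations of $W=\bar X^\top M$ satisfy $\Theta_{kl}\ge-C\sqrt{\epsilon'}$, with $C$ polynomial in the same parameters.

The proof of Theorem 4.3 used its hypotheses on $W$ only through (16). So, for $\epsilon'$ inverse polynomially small, $W$ is within $C(\epsilon')^{1/12}$ of a separating matrix. Also $\|(X^{\hat k})^\top M-W\|\le C\epsilon'$. Choose $\epsilon'$ so that these errors sum to at most $\epsilon$. The resulting $K$ is polynomial. ∎

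### C.4 Proof of Theorem 4.5

We use a classical weighing matrix; see Berman (1978). Let $r$ be an odd prime. Choose one representative of each pair $\pm x$ of nonzero vectors in $\mathbb F_r^2$, and set

$$Q_{xy}=\begin{cases}\pm r^{-1/2},&\det(x,y)=\pm1,\\0,&\text{otherwise}.\end{cases}$$

Each row has $r$ nonzero entries. Distinct rows indexed by parallel vectors have disjoint supports. Any other two rows $x,x'$ share exactly two columns, determined by $(\det(x,y),\det(x',y))=(1,1)$ and $(1,-1)$, and the two products cancel. So $Q$ is orthogonal of order $(r^2-1)/2$.

Let $\Delta_{\mathcal E}$ denote the restriction of a matrix $\Delta$ to the support $\mathcal E$ of $Q$.

**Lemma C.1.** If $Q^\top\Delta$ is skew-symmetric, then $\|\Delta_{\mathcal E}\|^2\le\big(\frac12+O(r^{-1/6})\big)\|\Delta\|^2$.

*Proof.* Identify $(x,y)\in\mathcal E$ with the matrix $[x\ y]\in\mathrm{PSL}_2(\mathbb F_r)$, choosing signs so that its determinant is one. Consider rectangles with all four corners in $\mathcal E$. Up to sign, the corner opposite $(x,y)$ is $(x+by,\ y+b'x)$ with $b,b'\ne0$ and $1-bb'=\pm1$. This forces $bb'=2$. The opposite corners are therefore

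$$[x\ y]\,S_b,\qquad S_b=\begin{pmatrix}1&-2/b\\b&-1\end{pmatrix},\qquad b\ne0.$$

Define $\mathcal T\varphi(U)=\sum_{b\neq0}\varphi(US_b)$. Since $S_b^2=-I$, this operator is symmetric. Let $\lambda$ be its norm on functions of mean zero.

*The bound $\lambda=O(r^{5/6})$.* We use the multiplicity method of Sarnak and Xue (1991). For $U\in\mathrm{SL}_2(\mathbb F_r)$, let $N(U)$ count the triples $(b,b',z)$ with $S_bS_{b'}=US_z$. The product

$$S_bS_{b'}=\begin{pmatrix}1-2b'/b&2/b-2/b'\\b-b'&1-2b/b'\end{pmatrix}$$

determines $(b,b')$ unless $b=b'$, in which case it equals $-I$. Its diagonal entries show that $z$ must satisfy

$$(1-u_{11}-u_{12}z)\big((1+u_{22})z+2u_{21}\big)=4z.$$

This equation has at most two solutions unless it is an identity. Comparing coefficients, an identity requires $U$ to be diagonal or one of the $S_b$. There are at most $2r$ such exceptional matrices.

Moreover, $US_z=-I$ only when $U=S_z$. Hence $N(U)\le2r$ for exceptional $U$, and $N(U)\le2$ otherwise. It follows that $\sum_UN(U)^2=O(r^3)$, and so

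$$\mathrm{Tr}\,\mathcal T^6\le2\,|\mathrm{PSL}_2(\mathbb F_r)|\sum_UN(U)^2=O(r^6).$$

The operator $\mathcal T$ commutes with left translations. By Frobenius's theorem, every nontrivial irreducible representation of $\mathrm{PSL}_2(\mathbb F_r)$ has dimension at least $(r-1)/2$. Each eigenvalue on mean-zero functions has at least that multiplicity, so $\lambda^6=O(r^5)$.

*Conclusion of the lemma.* Write $Z=\Delta_{\mathcal E}=Q\circ\varphi$, so that $\|Z\|^2=\|\varphi\|^2/r$. The product of the four entries of $Q$ around a rectangle in $\mathcal E$ is $-r^{-2}$. Expanding the trace gives

$$r^2\,\mathrm{Tr}\big((Q^\top Z)^2\big)=\sum_x\Big(\sum_y\varphi_{xy}\Big)^2+\sum_y\Big(\sum_x\varphi_{xy}\Big)^2-\|\varphi\|^2-\langle\varphi,\mathcal T\varphi\rangle.$$

Let $\bar\varphi$ be the projection of $\varphi$ onto constants. The first sum is at least $r\|\bar\varphi\|^2$, while $\langle\varphi,\mathcal T\varphi\rangle\le(r-1)\|\bar\varphi\|^2+\lambda\|\varphi\|^2$. Thus

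$$\|\mathrm{skew}(Q^\top Z)\|^2=\tfrac12\Big(\|Z\|^2-\mathrm{Tr}\big((Q^\top Z)^2\big)\Big)\le\Big(\frac12+\frac{1+\lambda}{2r}\Big)\|Z\|^2.$$

Since $\|Z\|^2=\langle Q^\top\Delta,\mathrm{skew}(Q^\top Z)\rangle$, Cauchy–Schwarz proves the lemma. ∎

*Proof of the theorem.* Let $W=\mathrm{diag}(Q,I)$ have $p$ rows, padded with zero columns. The nonzero entries in each row have equal magnitude. Write $D^{(i)}>0$ for the common value of $D_{ij}$ on the support of row $i$, and write $D,H$ for the common values on $\mathcal E$.

By (14), $\nabla\phi(w_i)=(\Gamma_i-D^{(i)})w_i$, so $W$ is critical. A tangent vector $\Delta$ has $\langle w_i,\Delta_i\rangle=0$ for every row $\Delta_i$, so the integral in (14) vanishes. The Riemannian Hessian is therefore

$$\mathrm{Hess}\,F(W)[\Delta,\Delta]=\sum_iD^{(i)}\|\Delta_i\|^2-(D+H)\|\Delta_{\mathcal E}\|^2.$$

The upper left block of $\Delta$ is tangent to the orthogonal group at $Q$. By Lemma C.1, the Hessian is positive definite for large $r$, provided $\limsup_{r\to\infty}H/D<1$.

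Choose $\alpha_1<1$ and $t_0>0$ with $\alpha\le\alpha_1$ on $(0,t_0]$. On that interval $d(t)/t$ decreases, so $d(t)\ge ct$. Hence $D\ge c'r^{-1/2}$ for large $r$. Split the integral defining $H$ at $t_0\sqrt r$. Since $d$ is increasing and bounded by one,

$$H\le\alpha_1D+\sup_{t\ge t_0\sqrt r}t\,g(t)=(\alpha_1+o(1))D.$$

This proves the theorem.

Finally, fix such an $r$ and replace $V$ by $\min(V,R)/\mathbb E\min(V,R)$. The same $W$ remains critical, because the sources are still identically distributed. As $R\to\infty$, the sources converge in $L^2$. Since $G''$ is bounded and continuous, the Hessian at $W$ converges too. It is therefore positive definite for some finite $R$, which gives spurious minimizers with bounded $V$. ∎
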